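# Diffusion in a Weak Compressible Random Flow: A Variational Formula for the Spectrum of the Lattice Fokker–Planck Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distribution of the complex eigenvalues of the lattice Fokker–Planck operator for diffusion in a quenched Gaussian flow, in any dimension $d\ge2$, in the limit of infinite volume followed by weak disorder. The flow may be anisotropic. Its solenoidal and potential parts are assumed independent, with spectra that are bounded above and below and regular away from zero wavevector. The limit is given by the ground-state energy of a planar spin model on the energy shell. For the flows of Chalker and Wang, with both parts present, this proves the lattice form of their predictions: the density is uniform in the imaginary direction and independent of the potential part. Within our class of flows we give a necessary and sufficient condition for these two properties.

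---

The density of states of a disordered Hermitian operator is stable under small perturbations. That of a non-Hermitian operator can be rearranged by perturbations exponentially small in the size of the system. In this paper we overcome this difficulty for particles that diffuse while being carried by a weak, frozen, random flow. On a periodic cubic lattice with $N=L^d$ sites, their concentration obeys the Fokker–Planck (FP) equation
$$\partial_t n=\mathcal L n\equiv-\nabla^*\nabla n+\lambda\nabla^*(V\,Mn).\tag{1}$$
On the link $e=(x,\mu)$ from $x$ to $x+\hat\mu$, the velocity is $\lambda V_e$, the gradient is $(\nabla n)_e=n(x+\hat\mu)-n(x)$, and $(Mn)_e=\frac12[n(x+\hat\mu)+n(x)]$.

Chalker and Wang [1,2] studied the continuum version of (1) for $d>2$, combining Hermitization [3] with the self-consistent Born approximation (SCBA). They predicted that the eigenvalues fill a wedge around the negative real axis, with a density that depends neither on the imaginary part nor on the potential component of the flow. They tested the boundary numerically on the operator (1), for which the SCBA boundary has recently been evaluated in closed form in $d=2$ [4]. Two steps in this calculation require proof. One is the SCBA itself. The other is the removal of the Hermitian regularization, which is done after the infinite-volume limit, although the eigenvalues are defined by the opposite order.

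The second step is understood in one dimension [5], for mean-field matrices [6], and for band and other inhomogeneous matrices whose largest variance vanishes as the size grows [7,8]. These results do not apply to (1), which has a bounded number of random entries per row, of fixed variance. For the first step, Black, Drogin and Hernández [9] have justified the corresponding equation for the Hermitian Anderson model, and we adapt their estimates.

Here we carry out both steps for a class of compressible flows and obtain a variational formula for the spectrum across the whole band. It contains the lattice form of the Chalker–Wang law, and shows that the two features of that law mentioned above fail for general flows. We know of no earlier derivation of this formula. Our results concern the lattice operator, with $L\to\infty$ and then $\lambda\to0$. They do not cover purely incompressible or purely potential flows, or the low-frequency limit at fixed $\lambda$.

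To specify the flow, let $dp$ be normalized measure on the Brillouin zone, let $\ell(q)=(e^{iq_\mu}-1)_{\mu=1}^d$ be the symbol of $\nabla$, and put $\varepsilon=|\ell|^2$. The field $V$ is centred and Gaussian, with
$$\mathbb E\,V_{x\mu}V_{x'\mu'}=N^{-1}\sum_q\Gamma_{\mu\mu'}(q)e^{iq\cdot(x-x')} .$$
The Hermitian matrix $\Gamma(q)=\overline{\Gamma(-q)}$ is independent of $\lambda$ and $L$. We assume throughout that $d\ge2$ and that:

1. $c\le\Gamma(q)\le C$ for some positive constants;
2. $\Gamma$ is smooth for $q\ne0$, with $|\partial^\alpha\Gamma(q)|\le C_\alpha|q|^{-|\alpha|}$;
3. $\Gamma(q)\ell(q)=\Gamma_2(q)\ell(q)$ for a scalar $\Gamma_2(q)$.

The last condition says that the solenoidal and potential parts are independent. The flows of Ref. [1] correspond to
$$\Gamma=\Gamma_1\Big(1-\frac{\ell\ell^*}{|\ell|^2}\Big)+\Gamma_2\frac{\ell\ell^*}{|\ell|^2},\qquad \Gamma_1,\Gamma_2>0\ \text{constant}.\tag{2}$$

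For $E\in\mathcal I=(0,4d)\setminus2\mathbb Z$, the energy shell $\{\varepsilon=E\}$ is a smooth hypersurface. It carries the measure $\nu_E=\delta(\varepsilon(p)-E)\,dp$, of mass $\nu(E)$. Integrals written without a measure are over the shell, and a prime on a function denotes its value at $p'$. With $j=(e^{ip_\mu}-e^{-ip'_\mu})_\mu$, and with $\ell$ and $\Gamma$ evaluated at $p-p'$, define symmetric kernels
$$K_1(p,p')=\tfrac\pi4\,j^*\Gamma j,\qquad K_2(p,p')=\tfrac\pi4\,\ell^*\Gamma\ell .$$
Since $\ell^*j=\varepsilon(p)-\varepsilon(p')$, on the shell $K_1$ involves only the solenoidal part of the flow, and $K_2$ only the potential part. Set
$$\Phi_E(y)=\sup_{\theta}\Big\{y\int\cos\theta+\frac12\iint\big[K_2\cos(\theta-\theta')-K_1\cos(\theta+\theta')\big]\Big\},\tag{3}$$
where $\theta$ ranges over measurable functions from the shell to $[0,\pi]$. The function $\Phi_E$ is even and convex, and equals $\nu(E)|y|+O(1)$. Hence $\frac12\Phi_E''(dy)\,dE$ is a probability measure.

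**Theorem 1.** *Write the eigenvalues of $\mathcal L$ as $-E_k+i\lambda^2y_k$, $1\le k\le N$. Under assumptions 1–3, for every bounded continuous $\varphi$,*
$$\lim_{\lambda\to0}\ \limsup_{L\to\infty}\ \mathbb E\,\Big|\frac1N\sum_k\varphi(E_k,y_k)-\frac12\int dE\int\varphi(E,y)\,\Phi_E''(dy)\Big|=0.$$
*If $\varphi\in C_c^\infty(\mathcal I\times\mathbb R)$, the upper limit is $O(\lambda^c)$ for some $c>0$. The same statements hold if $V$ is conditioned on $\max_e\lambda|V_e|\le2$, which makes $\mathcal L$ a Markov generator.*

For (2) with $\Gamma_1=\Gamma_2$, the conditioned model is the one simulated in Ref. [2]. We extract the boundary and the density from (3) in Theorem 2, at the end of the paper.

The proof uses a regularization that varies from link to link. We show that the typical determinant is bounded below by the *minimum* of the regularized determinant over a family of such choices. The second derivative along this family is a Dirichlet form. At weak disorder this form is strong enough that the minimum is almost attained by a translation-invariant choice, to which the SCBA applies.

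We begin with two lemmas in which $A$ is any invertible $N\times N$ matrix and $\nabla,M$ are any $n\times N$ matrices, with rows labelled by $e$. For positive diagonal weights $s,t$, put
$$\mathcal H=\begin{pmatrix}\nabla^*s\nabla&A\\-A^*&M^*tM\end{pmatrix},\qquad G=\mathcal H^{-1},\qquad F(s,t)=\log\det\mathcal H .$$
With $\sigma=\mathrm{diag}(1,-1)$, the matrix $\sigma\mathcal H$ is Hermitian, so $G^*=\sigma G\sigma$. Writing $\mathcal G=MA^{-1}\nabla^*$, we have $e^F=|\det A|^2P(s,t)$, where by the Cauchy–Binet formula
$$P(s,t)=\det(1+t\mathcal Gs\mathcal G^*)=\sum_{|S|=|T|}s^St^T|\det\mathcal G_{TS}|^2.\tag{4}$$
Thus $F\ge\log|\det A|^2$, and $F$ is convex in $(\log s,\log t)$.

**Lemma 1.** *Let $\gamma>0$, and let $\zeta$ be diagonal, with independent entries uniform on the circle of radius $r$. Then*
$$\mathbb E\log|\det(A+\nabla^*\zeta M)|^2\ge\inf\{F(s,t):s_et_e=\gamma^2r^2\ \text{for all }e\}-2n\gamma .$$

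*Proof.* We use the induction on stable polynomials due to Gurvits, in the form developed by Anari and Oveis Gharan and by Straszak and Vishnoi [10].

The polynomial $P=\det t\,\det(t^{-1}+\mathcal Gs\mathcal G^*)$ does not vanish when all $\operatorname{Im}s_e>0$ and all $\operatorname{Im}t_e<0$. In other words, $P(s,-t)$ is stable: it has no zero with all variables in the upper half-plane. Put $P_0=P$ and
$$P_k=(1+\gamma r^2\partial_{s_k}\partial_{t_k})P_{k-1}\big|_{s_k=t_k=0}.$$
The Lieb–Sokal lemma [11] states that if $Q_0(z)+wQ_1(z)$ is stable and of degree at most one in $z_k$, then $Q_0-\partial_{z_k}Q_1$ is stable or zero. Fixing a variable at a real value also gives a stable or zero polynomial. Hence every $P_k(s,-t)$ is stable.

Fix positive values of the later variables and write $P_{k-1}=c_0+c_1s_k+c_2t_k+c_3s_kt_k$, with $c_i\ge0$. Then $c_1c_2\le c_0c_3$, since otherwise the zero $t_k=-(c_0+c_1s_k)/(c_2+c_3s_k)$ would lie in the lower half-plane for $\operatorname{Im}s_k>0$. Therefore
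$$\inf_{s_kt_k=\gamma^2r^2}P_{k-1}=c_0+c_3\gamma^2r^2+2\gamma r\sqrt{c_1c_2}\le(1+\gamma)(c_0+\gamma r^2c_3)=(1+\gamma)P_k .$$
By induction,
$$\inf P\le(1+\gamma)^n\sum_S(\gamma r^2)^{|S|}|\det\mathcal G_{SS}|^2\le(1+\gamma)^{2n}\max_S r^{2|S|}|\det\mathcal G_{SS}|^2 .$$
On the other hand, $\det(A+\nabla^*\zeta M)=\det A\sum_S\zeta^S\det\mathcal G_{SS}$. Jensen's formula gives
$$\mathbb E\log|\alpha+\alpha'\zeta_e|=\log\max(|\alpha|,r|\alpha'|).\tag{5}$$
Applying it to one variable at a time shows that the mean of $\log|\sum_S\zeta^S\det\mathcal G_{SS}|^2$ is at least the logarithm of the last maximum. ∎

To control the infimum, let $\mathcal D=\nabla\oplus M$ and $\mathcal R=\mathcal DG\mathcal D^*$. We regard $\mathcal R(e,e')$ as a $2\times2$ block, with the Hilbert–Schmidt norm. Put
$$a_e=s_e\frac{\partial F}{\partial s_e}=s_e\mathcal R_{11}(e,e),\qquad b_e=t_e\frac{\partial F}{\partial t_e}=t_e\mathcal R_{22}(e,e).$$
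Let $\mathcal E(\psi)$ be the second derivative of $F(se^{\alpha\psi},te^{-\alpha\psi})$ at $\alpha=0$.

**Lemma 2.** (a) *For $\phi\in\mathbb R^n$ and $k\in\mathbb Z$, let $\phi^{(k)}=\min(1,\max(0,\phi-k))$. Then*
$$F(se^\phi,te^{-\phi})\ge F(s,t)+\sum_e(a_e-b_e)\phi_e+\tfrac13\sum_k\mathcal E(\phi^{(k)}).$$
(b) *Suppose that all weights lie between $\eta_1/B$ and $B\eta_1$, and let $\mathcal R^{(1)}$ correspond to $s=t=\eta_1$. Then*
$$\mathcal E(\psi)\ge\frac{\eta_1^2}{2B^2}\sum_{e,e'}\|\mathcal R^{(1)}(e,e')\|^2(\psi_e-\psi_{e'})^2 .$$

*Proof.* By (4), $F$ differs by an affine function of $\chi=(-\log t,\log s)$ from $\log\det(U^*e^\chi U)$, where $U=\binom1{\mathcal G^*}$. Passing to $(se^\psi,te^{-\psi})$ adds $\psi\oplus\psi$ to $\chi$, and we denote this vector also by $\psi$. Let $\Pi$ be the orthogonal projection on the range $\mathcal U$ of $e^{\chi/2}U$. Differentiation gives the Hessian
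$$\tfrac12\sum_{i,k}|\Pi_{ik}|^2(\psi_i-\psi_k)(\tilde\psi_i-\tilde\psi_k),\tag{6}$$
which is the familiar covariance of a determinantal process [12]. In particular,
$$\mathcal E(\psi)^{1/2}=\|(1-\Pi)\psi\Pi\|_{HS}=\min\{\|X\|_{HS}:(\psi-X)\,\mathcal U\subset\mathcal U\}.$$
Conjugating $X$ by a diagonal matrix shows that adding to $\chi$ a vector of oscillation at most $u$ changes $\mathcal E$ by a factor at most $e^u$.

At $s=t=\eta_1$, a mixed derivative of $\log\det\mathcal H$ in two different components of $\chi$ has modulus $\eta_1^2$ times the squared modulus of the corresponding entry of $\mathcal R^{(1)}$. By (6) it also has modulus $|\Pi_{ik}|^2$. This proves (b).

For (a), let $D(\phi)=F(se^\phi,te^{-\phi})-F(s,t)-\sum(a_e-b_e)\phi_e$. It is unchanged when a constant is added to $\phi$. If $\psi$ and $\tilde\psi$ are both nondecreasing functions of $\phi$, then (6) is nonnegative at every $\chi$. Integrating it gives $D(\psi+\tilde\psi)\ge D(\psi)+D(\tilde\psi)$. Hence $D(\phi)\ge\sum_kD(\phi^{(k)})$. Finally, for $0\le\psi\le1$, Taylor's formula and the comparison above give
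$$D(\psi)\ge\mathcal E(\psi)\int_0^1(1-u)e^{-u}du\ge\tfrac13\mathcal E(\psi).\qquad∎$$

We now return to the FP operator and take $A=\omega-\mathcal L$, with $\omega=-E+i\lambda^2y$. All estimates are uniform for $E$ in a compact subset of $\mathcal I$ and $|y|\le Y$. For a small $\kappa>0$, set
$$\eta=\lambda^{2+\kappa},\qquad\eta_1=\lambda^{2-\kappa},\qquad s_{x\mu}=\eta e^{f_\mu},\qquad t_{x\mu}=\eta e^{-f_\mu}.$$
Here $f\in[-m_0,m_0]^d$, and the constant $m_0$ is chosen in Lemma 5. The superscript $(1)$ refers to the weights $s=t=\eta_1$, and $(0)$ to the same weights with $V=0$ on $\mathbb Z^d$.

A quantity is *negligible* if it is $O(\lambda^k)$ for every $k$. An event is *overwhelming* if its complement has negligible probability. From now on $\delta$ denotes a bound $O(\lambda^c)$ with $c>0$ independent of $\kappa$, for $\kappa$ small. Thus $\lambda^{-C\kappa}\delta$ is again such a bound. Only finitely many occur, and we fix $\kappa$ so small that each is at most $\lambda^{10\kappa}$.

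For any flow with $\lambda|V_e|\le2$, even a complex one,
$$\|G\|\le C/\eta,\qquad\|G(x,x')\|\le C\eta^{-1}e^{-c\eta|x-x'|},\tag{7}$$
on the torus or on $\mathbb Z^d$. To see this, let $\mathcal Hz=g$. Taking the real part of $\langle z,\mathcal Hz\rangle$ gives $c\eta\|\mathcal Dz\|^2\le\|z\|\|g\|$. Since $\nabla^*\nabla=4d-4M^*M$, the two rows of the equation bound $|\omega+4d|\,\|z_2\|$ and $|\omega|\,\|z_1\|$ by $C\|\mathcal Dz\|+\|g\|$. This proves the first bound. The second follows by conjugating $\mathcal H$ with exponential weights of rate $c\eta$. The same bounds hold for $G^{(1)}$ and $G^{(0)}$, with $\eta_1$ in place of $\eta$.

By (7), the column of $G$ at $x$, cut off at distance $\frac12\lambda^{-3}$, still solves its equation up to a negligible error. It therefore changes negligibly if we alter the flow beyond distance $\lambda^{-3}$ from $x$, or pass between $\mathbb Z^d$ and a large torus. We refer to this as *locality*.

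It is convenient to approximate $V$ by a field of finite range. Write $V=\Gamma^{1/2}\xi$, where $\xi$ is white noise on the links. By assumptions 1 and 2, the Fourier coefficients of $\Gamma^{1/2}$ are $O((1+|x|)^{-d})$. Multiply them by the positive definite function $\prod_\mu(1-\lambda^{20}|x_\mu|)_+$, and convolve the result with $\xi$. This gives a field $\tilde V$, on the torus or on $\mathbb Z^d$. Its spectral density $\tilde\Gamma$ is uniformly bounded, and its covariance has $\ell^1$ norm $O(\log^2\lambda)$. Moreover, for large $L$,
$$\|\tilde\Gamma-\Gamma\|_{L^2(dq)}\le C\lambda^{10},\qquad\mathbb E|\tilde V_e-V_e|\le C\lambda^{10}.\tag{8}$$
Unless another flow is indicated, $G$ and $F$ are computed with $\tilde V$ clipped to $[-1/\lambda,1/\lambda]$. In Lemmas 3–5 we work on $\mathbb Z^d$, where $\bar G=\mathbb EG$ is a Fourier multiplier.

**Lemma 3.** *For any given $x,x',e$, the following bounds hold with overwhelming probability:*
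$$\|G(x,x')\|\le\lambda^{-3\kappa},\qquad\|G(x,x')-\bar G(x,x')\|\le\delta,\tag{9}$$
$$\sum_{e'}\|\mathcal R^{(1)}(e,e')-\mathcal R^{(0)}(e,e')\|^2\le\lambda^{\kappa/2}/\eta_1 .\tag{10}$$

*Proof.* The strategy is that of Ref. [9]. Let $\Omega$ be the multiplier $[(\varepsilon-E)^2+\eta_1^2]^{-1/2}$. Then $\|G^{(0)}(p)\|\le C\Omega(p)$ and $\int\Omega\,dp\le C|\log\lambda|$. We first show that
$$\|\Omega^{1/2}\|_{2\to4}^2=\|\Omega\|_{4/3\to4}\le\eta_1^{-1/2+c_1},\tag{11}$$
with $c_1>0$ independent of $\kappa$.

The shells are real analytic and contain no open piece of a hyperplane. Indeed, $\sum\cos p_\mu$ would then be constant on that hyperplane, so its nonconstant exponentials would have to cancel. The coordinates obey only one linear relation there, so this requires $d=2$ and $E=4$. The shells are therefore of finite type. For such hypersurfaces, van der Corput's lemma gives $|\hat\nu_E(x)|\le C(1+|x|)^{-a}$ for some $a>0$, locally uniformly in $E$ [14].

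By the coarea formula, the kernel of $\Omega$ is then $O(|\log\lambda|(1+|x|)^{-a})$. Split it at $|x|=\eta_1^{-1/(4d)}$. The near part has $\ell^1$ norm at most $C\eta_1^{-1/4}|\log\lambda|$. The far part has $1\to\infty$ norm at most $C\eta_1^{a/(4d)}|\log\lambda|$ and $2\to2$ norm at most $C/\eta_1$. Interpolation gives (11).

By locality, we may estimate a column of $G$ or $G^{(1)}$ with the flow set to zero outside a ball of radius $\lambda^{-3}$. Inside that ball the clipping is inactive with overwhelming probability. The operator $X=\Omega^{1/2}\nabla^*\tilde VM\Omega^{1/2}$ is then a centred Gaussian matrix acting between fixed spaces of dimension $O(\lambda^{-3d})$. Since $\tilde\Gamma$ is bounded,
$$\mathbb EXX^*\le C\max_e(M\Omega M^*)_{ee}\;\Omega^{1/2}\nabla^*\nabla\Omega^{1/2}\le C|\log\lambda|/\eta_1,$$
and likewise for $\mathbb EX^*X$. A centred Gaussian $n_1\times n_2$ matrix with both these variances at most $v$ satisfies $\mathbb P(\|X\|>u)\le(n_1+n_2)e^{-u^2/2v}$ [13]. Hence $\lambda\|X\|\le\lambda^{\kappa/3}$ with overwhelming probability. The Neumann series now gives
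$$\|\Omega^{-1/2}(G^{(1)}-G^{(0)})\Omega^{-1/2}\|\le C\lambda^{\kappa/3},$$
which implies (10).

Next, $\Delta=\mathcal H^{(1)}-\mathcal H$ has norm $O(\eta_1)$, and
$$G=G^{(1)}+G^{(1)}\Delta G^{(1)}+G^{(1)}\Delta G\Delta G^{(1)}.$$
Together with (7), this gives $\|\Omega^{-1/2}G\Omega^{-1/2}\|\le C\eta_1/\eta=C\lambda^{-2\kappa}$. The first bound in (9) follows. By (11), the column at $x$ also satisfies $\|G(\cdot,x)\|_4^2\le\lambda^{-1+2c_1-5\kappa}$.

Now restore the flow everywhere. The gradient of $G(x,x')$ with respect to $\xi$ has norm at most $C\lambda\|G(\cdot,x)\|_4\|G(\cdot,x')\|_4$. This is at most $\delta$ with overwhelming probability, and is always at most $C\eta^{-2}$. The Gaussian inequality $\|Z-\mathbb EZ\|_{L^k}\le C_k\|\nabla_\xi Z\|_{L^k}$ [15], used for all $k$, gives the second bound in (9). ∎

We can now derive the SCBA and reduce it to the shell. Let $K=K_1+K_2$ and $T=K_2-K_1$, viewed as integral operators on $L^2(\nu_E)$. On the shell $c\le K(p,p')\le C$, because $|\ell|^2+|j|^2=4\sum_\mu(1-\cos p_\mu\cos p'_\mu)$ vanishes only at critical points of $\varepsilon$. Put
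$$\alpha_1=\sum_\mu4e^{f_\mu}\sin^2\frac{p_\mu}2,\qquad\alpha_2=\sum_\mu e^{-f_\mu}\cos^2\frac{p_\mu}2 .$$
Both are bounded below near the shell.

**Lemma 4.** *There are continuous real functions $\tau$ and $h_1,h_2,\Lambda>0$ on the shell, with $h_1h_2+\tau^2=1$, such that*
$$(\Lambda-K)h_i=\lambda^\kappa\alpha_i+O(\delta),\qquad(\Lambda-T)\tau=y+O(\delta).\tag{12}$$
*For each fixed smooth $\psi$,*
$$\int\psi\,(\bar G_{22},\bar G_{11},-\operatorname{Im}\bar G_{21})\,dp=\pi\int\psi\,(h_1,h_2,\tau)\,d\nu_E+O(\delta).\tag{13}$$

*Proof.* Let $\mathcal H_0$ be $\mathcal H$ at zero flow, $\mathcal D_e$ the two rows of $\mathcal D$ at $e$, and $\mathsf J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Gaussian integration by parts in $\mathbb E\,\mathcal HG=1$ gives
$$1=\mathcal H_0\bar G-\lambda^2\sum_{e,e'}\mathbb E[\tilde V_e\tilde V_{e'}]\;\mathcal D_e^*\mathsf J\;\mathbb E\big[\mathcal R(e,e')\mathsf J\mathcal D_{e'}G\big],$$
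up to terms caused by clipping.

If a random operator $Z$ is supported on a single diagonal, then (7) and the Cauchy–Schwarz inequality bound $\|\mathbb E\,Z\mathcal DG\|$ by $C/\eta$ times the largest $L^2$ norm of an entry of $Z$. The clipping terms are therefore negligible. By (9), replacing $\mathcal R(e,e')$ by its mean costs $O(\lambda^2\eta^{-1}\delta\log^2\lambda)$ in operator norm, and the resulting self-energy has norm at most $\lambda^{2-4\kappa}$. By (7) and (8), we may also replace $\tilde\Gamma$ by $\Gamma$ in it.

The matrix element of $\nabla^*VM$ from $p'$ to $p$ is $\frac12(\ell+j)^*\hat V(p-p')$. That from $p$ to $p'$ is the complex conjugate of $\frac12(\ell-j)^*\hat V(p-p')$. We obtain, uniformly in $p$,
$$\lambda^2\begin{pmatrix}u&w\\-\bar w&v\end{pmatrix}\bar G=1+O(\delta),$$
where
$$\begin{aligned}u&=\lambda^\kappa\alpha_1+\tfrac14\int(\ell+j)^*\Gamma(\ell+j)\,\bar G_{22}(p')\,dp',\\ v&=\lambda^\kappa\alpha_2+\tfrac14\int(\ell-j)^*\Gamma(\ell-j)\,\bar G_{11}(p')\,dp',\\ w&=\lambda^{-2}(\varepsilon-E)+iy-\tfrac14\int(\ell+j)^*\Gamma(\ell-j)\,\bar G_{21}(p')\,dp'.\end{aligned}\tag{14}$$
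By assumption 3, the last kernel, including its factor $\frac14$, is real and equals $T/\pi$. The other two equal $K/\pi$ on the shell.

Write $w=\lambda^{-2}(\varepsilon-E)+w_1+iw_2$, with $w_1,w_2$ real. The functions $u,v,w_1,w_2$ are $O(\lambda^{-4\kappa})$. Since $\mathcal H+\mathcal H^*\ge0$, we have $\bar G_{11},\bar G_{22}\ge0$, so $u,v\ge c\lambda^\kappa$ near the shell. Consequently
$$\bar G=\frac{\lambda^{-2}}{uv+|w|^2}\begin{pmatrix}v&-w\\\bar w&u\end{pmatrix}+O(\delta\,\Omega),\qquad\|\bar G\|\le\lambda^{-C\kappa}\Omega .\tag{15}$$

By assumption 2, moving one argument of a kernel in (14) a distance $r$ changes the kernel by at most $C\min(1,r/|p-p'|)$. Since $d\ge2$, the integral of $\Omega$ over a ball of radius $\sqrt r$ is $O(\sqrt r\,|\log\lambda|)$. Thus $u,v,w_1,w_2$ are Hölder continuous of order $\frac12$, with constant $\lambda^{-C\kappa}$.

Now insert (15) in the integrals of $\bar G_{22}$, $\bar G_{11}$ and $\operatorname{Im}\bar G_{21}$. The error term in (15) contributes $O(\delta)$. The main term contributes $O(\lambda^{1-C\kappa})$ from the region $|\varepsilon-E|>\lambda$. In the remaining layer, use $\varepsilon$ and the nearest point of the shell as coordinates. Freezing $u,v,w_1,w_2$, the Jacobian and the kernel at that point costs $O(\delta)$. With $\Lambda=(uv+w_2^2)^{1/2}$, the integral over $\varepsilon$ is a Lorentzian:
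$$\int\frac{\lambda^{-2}\,d\varepsilon}{\Lambda^2+[\lambda^{-2}(\varepsilon-E)+w_1]^2}=\frac\pi\Lambda+O(\delta).$$
Setting $(h_1,h_2,\tau)=(u,v,w_2)/\Lambda$ gives (12) and (13). ∎

To relate (12) to (3), write $\tau=\cos\theta$ and $m=\sqrt{1-\tau^2}$. The functional in (3) becomes
$$\mathcal J_y(\tau)=y\int\tau+\tfrac12\langle m,Km\rangle+\tfrac12\langle\tau,T\tau\rangle .$$
Suppose that a bounded function $\Lambda$ satisfies $K\le\Lambda$ as quadratic forms. Then also $T\le\Lambda$, since $|T(p,p')|\le K(p,p')$. Replacing $\langle m,Km\rangle$ by $\int\Lambda(1-\tau^2)$ therefore gives a concave quadratic majorant of $\mathcal J_y$. Bounding it by its tangent at any $\tau$ with $|\tau|\le1$, we find
$$\Phi_E(y)\le\mathcal J_y(\tau)+\tfrac12\langle m,(\Lambda-K)m\rangle+2\int|(\Lambda-T)\tau-y| .\tag{16}$$

**Lemma 5.** *Let $\bar a_\mu,\bar b_\mu$ be the means of $a_{x\mu},b_{x\mu}$. If $m_0$ is a sufficiently large constant, then for small $\lambda$:*

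(a) *$c\lambda^\kappa\eta\le\bar a_\mu,\bar b_\mu\le C\eta$;*

(b) *if $f_\mu=m_0$ and $f_{\mu'}=-m_0$, then $\bar a_\mu>2\bar b_\mu$ or $\bar b_{\mu'}>2\bar a_{\mu'}$;*

(c) *if $f=0$, then $\Phi_E(y')\ge\Phi_E(y)+(y'-y)\int\tau-C\lambda^\kappa$ for all $y'$.*

*Proof.* The functions $g_i=(\Lambda-K)h_i$ are positive and of order $\lambda^\kappa$. Evaluating them where $h_2/h_1$ is largest and smallest gives
$$\min(g_2/g_1)\le h_2/h_1\le\max(g_2/g_1).\tag{17}$$
As $h_1h_2\le1$, both $h_i$ are bounded.

In the rest of the proof of (a) and (b), the constants $c_0,C_0$ and those in $\asymp$ do not depend on $m_0$. Put $H_i=\int h_i$. Then
$$c_0H_i\le\Lambda h_i\le C_0H_i+o(1),$$
so $\Lambda^2\ge c_0^2H_1H_2$. If $H_1H_2\ge1$, then $H_1$ stays away from zero, and $h_1\le2C_0H_1/\Lambda$. Integrating this inequality bounds $H_1H_2$ independently of $m_0$. In all cases, therefore,
$$\Lambda^2=(\Lambda h_1)(\Lambda h_2)+(\Lambda\tau)^2\le C_0 .$$
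It follows that $h_i\ge c_0H_i$ and $h_i\ge c\lambda^\kappa$. Equation (13) now gives
$$\bar a_\mu\asymp\eta e^{f_\mu}H_2,\qquad\bar b_\mu\asymp\eta e^{-f_\mu}H_1 .$$
This proves (a). In case (b) it gives $\bar a_\mu\bar b_{\mu'}/(\bar b_\mu\bar a_{\mu'})\asymp e^{4m_0}$, which exceeds $4$ for large $m_0$.

For $f=0$, both $\alpha_i$ are constant on the shell. By (17), $m=\sqrt{h_1h_2}$ is a constant multiple of $h_1$, up to $O(\delta)$. Hence $(\Lambda-K)m=O(\lambda^\kappa)$. Since $Kh_1\le\Lambda h_1$, Schur's test gives $K\le\Lambda$. Thus (16) shows that $\mathcal J_y(\tau)\ge\Phi_E(y)-C\lambda^\kappa$. Using the same $\tau$ as a trial function at $y'$ proves (c). ∎

We next estimate the Dirichlet form of Lemma 2, on a large torus. Let $|e-e'|$ be the sup-distance between the base points of two links, and set
$$R=\lceil\eta_1^{-1}\log^2\lambda\rceil,\qquad\mathcal V_k(\psi)=R^{-d}\sum_{|e-e'|\le R}|\psi_e-\psi_{e'}|^k\quad(k=1,2).$$
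If a kernel $\varrho\ge0$ is supported on $|e-e'|\le R$ and has row and column sums at most one, then
$$\sum_{e,e'}\varrho(e,e')|\psi_e-\psi_{e'}|^k\le C\,\mathcal V_k(\psi).\tag{18}$$
This follows from the triangle inequality through a third link, averaged over the at least $R^d$ links within distance $R$ of both $e$ and $e'$.

**Lemma 6.** *Suppose that (10), with the sum restricted to $|e-e'|\le R$, holds up to a constant factor at every link $e$. Then $\mathcal E(\psi)\ge\lambda^{3\kappa}\eta\,\mathcal V_2(\psi)$ for all $\psi$.*

*Proof.* Let $\varrho_{\mu\mu'}(x-x')=\eta_1\|\mathcal R^{(0)}(e,e')\|^2$ for $e=(x,\mu)$ and $e'=(x',\mu')$ with $|e-e'|\le R$, and let it vanish otherwise. The omitted tail is negligible by (7). Put $\mathcal K(\psi)=\sum_{e,e'}\varrho\,(\psi_e-\psi_{e'})^2$.

The layer $\mathcal S=\{\eta_1\le\varepsilon-E\le2\eta_1\}$ has measure of order $\eta_1$. On it, all four entries of $G^{(0)}(p)$ have modulus of order $1/\eta_1$. Since $\sin(p_\mu/2)$ and $\cos(p_\mu/2)$ cannot both be small, every block $\mathcal R^{(0)}_{\mu\mu'}(p)$ has norm of that order too. Plancherel's formula gives
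$$\sum_x\varrho_{\mu\mu'}(x)\ge c.\tag{19}$$

Write $\langle\cdot\rangle$ for the average over $p\in\mathcal S$. By the symmetries of $\mathcal S$ and Jensen's inequality,
$$\big\langle(\varepsilon(p+q)-\varepsilon(p))^2\big\rangle\ge4\langle\sin^2p_1\rangle\sum_\mu\sin^2q_\mu+4\langle\cos p_1\rangle^2\Big[\sum_\mu(1-\cos q_\mu)\Big]^2\ge c|q|^2 .$$
Here we used that $E$ is a regular value and that $E\ne2d$. Since $|\varepsilon(p+q)-\varepsilon(p)|\le C|q|$, this difference has modulus at least $c|q|$ on a fixed fraction of $\mathcal S$.

If $|q|\ge C_1\eta_1$ with $C_1$ large, then $\|\mathcal R^{(0)}_{\mu\mu}(p+q)\|\le\frac12\|\mathcal R^{(0)}_{\mu\mu}(p)\|$ on that fraction. For these $q$, Plancherel's formula gives
$$\sum_x\varrho_{\mu\mu}(x)(1-\cos q\cdot x)\ge c\min(1,|q|/\eta_1)^2 .$$
The bound extends to smaller $q$ because $1-\cos k\alpha\le k^2(1-\cos\alpha)$ for integers $k$.

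Taking Fourier transforms, we conclude that for every $|z|_\infty\le R$,
$$\sum_x(\psi_{x+z,\mu'}-\psi_{x,\mu})^2\le C(\eta_1R)^2\,\mathcal K(\psi)$$
when $\mu=\mu'$. By (19) and the triangle inequality, the same holds when $\mu\ne\mu'$. Thus $\mathcal K\ge c\,\mathcal V_2/\log^4\lambda$. The hypothesis and (18) now give
$$\eta_1\sum_{e,e'}\|\mathcal R^{(1)}(e,e')\|^2(\psi_e-\psi_{e'})^2\ge\tfrac12\mathcal K-C\lambda^{\kappa/2}\mathcal V_2\ge c\,\mathcal V_2/\log^4\lambda .$$
Lemma 2(b), with $B=C\lambda^{-2\kappa}$, completes the proof. ∎

We are ready to remove the regularization. Let $F_f$ denote $F$ on the torus, with the clipped flow and the weights specified by $f$.

**Proposition 7.** *For the original flow $V$, for $y\neq0$, small $\lambda$ and $L\ge L_0(\lambda)$,*
$$\mathbb E\,\big|\log|\det(\omega-\mathcal L)|^2-\mathbb EF_0\big|\le CN\eta|\log\lambda| .$$
*The outer expectation may also be taken under the conditioned law of Theorem 1.*

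*Proof.* We first smooth the determinant. Let
$$\Psi(V)=\mathbb E_\zeta\log|\det A(V+\zeta)|^2,$$
where the $\zeta_e$ are independent and uniform on the circle of radius $\lambda^4$. The determinant is affine in each $V_e$, and is nonzero at $V=0$. By (5), $\Psi\ge\log|\det A|^2$, and $\Psi$ is $2\lambda^{-4}$-Lipschitz in each $V_e$.

By assumption 1, the conditional density of $V_e$ given the other velocities is bounded. Introducing one $\zeta_e$ therefore raises the mean logarithm by at most $2\sup_z\mathbb E\log_+(\lambda^4/|V_e-z|)\le C\lambda^4$, the expectation being conditional. Together with (8) and Gaussian concentration, this gives
$$\mathbb E\,\big|\log|\det A(V)|^2-\mathbb E\Psi(\tilde V)\big|\le C\lambda^3N.\tag{20}$$

The same bound holds under the conditioned law. By Šidák's inequality [16], the conditioning event has probability at least $\prod_e\mathbb P(\lambda|V_e|\le2)$, whose logarithm is $N$ times a negligible quantity. Gaussian concentration then keeps the conditional mean of $|\Psi-\mathbb E\Psi|$ below $\lambda^3N$. The conditional density of $V_e$ is now at most $C(1+|z_e|)$, where $z_e$ is its Gaussian conditional mean. Since $\sum z_e^2\le C\sum V_e^2\le C\lambda^{-2}N$, smoothing costs at most $C\lambda^3N$.

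Next we choose $f$ to minimize $\mathbb EF_f$ over $[-m_0,m_0]^d$. The partial derivatives of this function are $N\,\mathbb E(a_{x\mu}-b_{x\mu})$. By locality and Lemma 5(b), the minimizer cannot have one coordinate equal to $m_0$ and another equal to $-m_0$. By (4), $F_f$ is unchanged when a constant is added to $f$, so we may take the minimizer in the interior. Then
$$\mathbb Ea_e=\mathbb Eb_e\ \text{ for all }e,\qquad|\mathbb EF_f-\mathbb EF_0|\le C\eta N,\tag{21}$$
where the second statement uses Lemma 5(a).

We now select a configuration with no bad region. Call a site $x$ *good* if $|\tilde V_e|\le\lambda^{-\kappa}$ on its links, and if (9) and (10) hold, up to a factor two, for these links and their endpoints. In this definition the Green's functions are computed on $\mathbb Z^d$, with the flow set to zero beyond distance $\lambda^{-3}$ from $x$.

By Lemma 3 and locality, a site is bad with probability at most a negligible number $p_0$. This event is independent of all but $D=O(\lambda^{-20d})$ of the others. Since $(1-2p_0)^D\ge\frac12$, the Lovász local lemma [17] shows that all sites are good with probability at least $(1-2p_0)^N$.

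Both $\Psi(\tilde V)$ and, by (7), $F_f$ are $C\lambda^{-4}\sqrt N$-Lipschitz functions of $\xi$. Each therefore differs from its mean by more than $\lambda^3N$ with probability at most $2e^{-c\lambda^{14}N}$, which is much smaller. (A similar comparison of exponential rates is used in Ref. [8].) Hence there is a configuration in which every site is good, $A$ is invertible, and both functions are within $\lambda^3N$ of their means. By (20) and (21), it suffices to prove for this configuration that
$$|\Psi(\tilde V)-F_f|\le CN\eta|\log\lambda| .\tag{22}$$

The upper bound on $\Psi$ follows from (4) and (7):
$$\Psi(\tilde V)\le\mathbb E_\zeta F_f(\tilde V+\zeta)\le F_f+C\lambda^5N/\eta .$$

For the lower bound we first estimate the linear term in Lemma 2(a). By (9), (21) and locality, $|a_e-b_e|\le\delta\eta$ at every link. To control long wavelengths we also need a conservation law. For a real function $g$ on the sites,
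$$\operatorname{Tr}G\,(g\sigma\mathcal H+\mathcal Hg\sigma)=2\operatorname{Tr}g\sigma=0 .$$
The term of $\mathcal H$ containing $\omega$ anticommutes with $g\sigma$. The rest of $\mathcal H$ is a sum of terms, each supported on the endpoints of one link $e$. There we write $g=(Mg)_e\pm\frac12(\nabla g)_e$, and obtain
$$\sum_e(a_e-b_e)(Mg)_e=\sum_eJ_e(\nabla g)_e .$$
Here $J_e$ is a linear combination of the entries of $G$ at the endpoints of $e$, with bounded coefficients that are affine in $\lambda\tilde V_e$. By (9), $J_{x\mu}$ is within $\delta$ of a number depending only on $\mu$. That number contributes nothing to the sum on a torus. Thus, for any $\phi$ and $g$,
$$\Big|\sum_e(a_e-b_e)\phi_e\Big|\le\delta\eta\sum_e|\phi_e-(Mg)_e|+\delta\sum_e|(\nabla g)_e| .$$

Take $g(x)$ to be the average of $\phi$ over the links based within distance $\lfloor R/3\rfloor$ of $x$. The first sum on the right is at most $C\mathcal V_1(\phi)$. The gradient of $g$ compares opposite faces of the averaging box, so (18) bounds the second sum by $C\mathcal V_1(\phi)/R$. Since $1/R\le\lambda^{-2\kappa}\eta$, the linear term is at most $C\lambda^{8\kappa}\eta\,\mathcal V_1(\phi)$ in modulus.

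For any two links, the numbers $|\phi^{(k)}_e-\phi^{(k)}_{e'}|$ add up to $|\phi_e-\phi_{e'}|$, and at most two of them differ from $0$ and $1$. Hence $\sum_k\mathcal V_2(\phi^{(k)})\ge\mathcal V_1(\phi)-CN$. Put
$$\mathcal F(\alpha,\phi)=F(se^{\alpha+\phi},te^{\alpha-\phi}).$$
Lemmas 2(a) and 6 now give, for every $\phi$,
$$\mathcal F(0,\phi)\ge F_f-C\lambda^{8\kappa}\eta\,\mathcal V_1(\phi)+\tfrac13\lambda^{3\kappa}\eta\,[\mathcal V_1(\phi)-CN]\ge F_f-C\eta N .$$

By (4), $\mathcal F(\alpha,0)$ is a constant plus a sum of terms $\log(1+e^{2\alpha}c_i)$ with $c_i\ge0$. Its derivative on $[0,1]$ is therefore at most $e^2\sum_e(a_e+b_e)\le C\eta N$. For $\alpha\ge1$, convexity gives
$$\mathcal F(-\alpha,\phi)\ge(\alpha+1)\,\mathcal F\Big(0,\frac\phi{\alpha+1}\Big)-\alpha\,\mathcal F(1,0)\ge F_f-C\alpha\eta N .$$
With $\alpha=\log(\eta/\lambda^8)$, this covers all weights with $s_et_e=\lambda^{16}$. Lemma 1, with $r=\lambda^5$ and $\gamma=\lambda^3$, gives the lower bound in (22). ∎

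*Proof of Theorem 1.* For $\varphi\in C_c^\infty(\mathcal I\times\mathbb R)$, Girko's identity [3] reads
$$\frac1N\sum_k\varphi(E_k,y_k)=\frac1{4\pi N}\int\log|\det(\omega-\mathcal L)|^2\,(\lambda^{-2}\partial_y^2+\lambda^2\partial_E^2)\varphi\,dE\,dy .$$
By Proposition 7, replacing the logarithm by $\mathbb EF_0$ costs $O(\lambda^\kappa|\log\lambda|)$ in mean. Since $|F_0|\le CN|\log\lambda|$, the term with $\partial_E^2$ is $O(\lambda^2|\log\lambda|)$. Locality and (13) give
$$\partial_y\mathbb EF_0=-2\lambda^2\operatorname{Im}\mathbb E\operatorname{Tr}G_{21}=2\pi\lambda^2N\Big(\int\tau+O(\delta)\Big).$$
By Lemma 5(c) and convexity, for almost every $y$,
$$\Phi_E'(y-\lambda^{\kappa/2})-C\lambda^{\kappa/2}\le\int\tau\le\Phi_E'(y+\lambda^{\kappa/2})+C\lambda^{\kappa/2}.$$
As $\Phi_E'$ is monotone and bounded, $\int\tau$ differs from it by $O(\lambda^{\kappa/2})$ in $L^1([-Y,Y])$. Integration by parts in $y$ proves the quantitative statement. The empirical and limiting measures both have mass one, and the latter is carried by $\mathcal I\times\mathbb R$. The statement for bounded continuous $\varphi$ follows by approximation. ∎

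Finally, we read off the boundary of the spectrum and the density inside it. Let $\beta(p)=\int K_1(p,p')\,\nu_E(dp')$ be the rate of scattering from $p$ by the solenoidal part of the flow, and let $\bar\beta>0$ be its average over the shell.

**Theorem 2.** *Under assumptions 1–3, fix $E\in\mathcal I$. The measure $\Phi_E''$ has no atom at $0$. The smallest interval containing its support is $[-y_B,y_B]$, where*
$$y_B=\sup_{\int\psi^2=1}\ \frac12\iint\big[K_1(\psi+\psi')^2-K_2(\psi-\psi')^2\big].\tag{23}$$

(a) *If $\beta$ is constant on the shell, then $y_B=2\bar\beta$ and $\Phi_E''$ is uniform on $[-y_B,y_B]$, whatever the potential part of the flow.*

(b) *Otherwise $y_B>2\bar\beta$, the measure $\Phi_E''$ is not uniform on this interval, and $y_B$ depends on the potential part: it tends to $2\bar\beta$ when $\Gamma_2(q)$ is multiplied by a factor tending to infinity.*

*Proof.* The quadratic form in (23) is that of $K-T1$, where $T1$ denotes multiplication by the function $\int T(p,p')\,\nu_E(dp')$. If $y\ge y_B$, we may therefore take $\Lambda=y+T1$ and $\tau=1$ in (16). This gives $\Phi_E(y)=\mathcal J_y(1)$, an affine function of $y$.

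If $y<y_B$, choose a bounded $\psi\ge0$ for which the normalized form exceeds $y$. Expanding (3) to second order at $\theta=\alpha\psi$, with $\alpha$ small, gives $\Phi_E(y)>\mathcal J_y(1)$. As $\Phi_E$ is even, this identifies the interval.

From $mm'\le1-\frac12(\tau^2+\tau'^2)$ we obtain
$$\mathcal J_y(\tau)\le\frac12\iint K+y\int\tau-\frac14\iint\big[K_1(\tau+\tau')^2+K_2(\tau-\tau')^2\big].\tag{24}$$
Equality holds for constant $\tau$. In particular $\Phi_E(0)=\frac12\iint K$, and for constant $\tau$,
$$\mathcal J_y(\tau)=\Phi_E(0)+\nu(E)\,(y\tau-\bar\beta\tau^2).\tag{25}$$
The last form in (24) is multiplication by a strictly positive continuous function, minus a compact operator. It vanishes only at $\tau=0$, and so is coercive. Hence $\Phi_E(y)\le\Phi_E(0)+Cy^2$, which excludes an atom at $0$.

If $\beta$ is constant, Jensen's inequality gives $\iint K_1(\tau+\tau')^2\ge4\bar\beta\,\nu(E)\bar\tau^2$, where $\bar\tau$ is the shell average of $\tau$. By (24), constant functions are then optimal. Maximizing (25) over $|\tau|\le1$ proves (a).

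In (23), constant $\psi$ gives the value $2\bar\beta$. The operator $K-T1$ maps $1$ to $2\beta$. If $\beta$ is not constant, then $1$ is not an eigenfunction, and so $y_B>2\bar\beta$. A uniform measure would give $\Phi_E(y)-\Phi_E(0)=\nu(E)y^2/(2y_B)$ for small $y$. This is impossible, since (25) gives at least $\nu(E)y^2/(4\bar\beta)$.

Lastly, $\iint K_2(\psi-\psi')^2$ has a spectral gap above the constants, by the same compactness argument. When $K_2$ is multiplied by a large factor, near-maximizers of (23) therefore approach constants, and $y_B\to2\bar\beta$. ∎

For the flows (2), on the shell $K_1=\pi\Gamma_1\sum_\mu\sin^2\frac12(p_\mu+p'_\mu)$. The shell averages of $\sin p'_\mu$ and $\cos p'_\mu$ are $0$ and $1-E/(2d)$, and $\sum_\mu\cos p_\mu=d-E/2$. Thus $\beta$ is constant and case (a) applies. In the sense of Theorem 1, the eigenvalues with real part $-E$ fill the region
$$|\operatorname{Im}\omega|\le\pi\lambda^2\Gamma_1\,\nu(E)\,E\Big(1-\frac E{4d}\Big)$$
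with density per site
$$\rho(\omega)=\frac1{2\pi\lambda^2\Gamma_1\,E\,(1-E/4d)} .$$
For small $E$ we have $\nu(E)\sim\frac12(2\pi)^{-d}S_dE^{d/2-1}$, where $S_d$ is the area of the unit sphere. These expressions then reduce to the wedge and the density predicted in Ref. [1], whose solenoidal strength is our $\lambda^2\Gamma_1/(2\pi)^d$.

Case (b) also occurs. Take $E<2$, so that the shell is strictly convex and lies in $|p_\mu|<\pi/2$, and choose a point $p_*$ on it. Add to $\Gamma_1$ in (2) a narrow, smooth, even, nonnegative bump centred at $q=\pm2p_*$. By strict convexity, this raises $\beta$ near $\pm p_*$ and nowhere else.

For every flow satisfying assumptions 1–3, the absence of an atom at $y=0$ shows that the fraction of real eigenvalues tends to zero as $L\to\infty$ and then $\lambda\to0$. Our results do not decide whether this fraction already vanishes at fixed $\lambda$.
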